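# The Length of the Longest Locally-Improving Policy Sequence in an MDP is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Every run of policy iteration or the Simplex method on a Markov Decision Problem (MDP) follows a sequence of locally-improving policies. The length $h(M)$ of the longest such sequence, called the *height* of $M$, is the exact worst case of these algorithms on $M$. Previous work bounds the largest height among MDPs with $n$ states and $k$ actions, which is at most $k^n$. Can one tell where in this range a *given* MDP lies?

We show that one cannot, even roughly. For every $k\ge2$ and $\varepsilon\in(0,1/2)$, it is PSPACE-hard to distinguish MDPs with $h(M)\le 2^{n^\varepsilon}$ from MDPs with $h(M)\ge k^{(1-\varepsilon)n}$. For $k=2$ this holds with discount factor $0.99$. Consequently, computing the longest monotone path of a linear program is PSPACE-complete, even on combinatorial cubes. We also classify the two ends of the range. It is NP-hard to distinguish $h(M)\le n^{1+\varepsilon}$ from $h(M)\ge 2^{n^{1-\varepsilon}}$, and it is coNP-complete to decide whether one sequence can visit every policy.

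## 1 Introduction

Markov Decision Problems (Bellman 1957; Puterman 2014) are the standard model of planning under uncertainty. An MDP with $n$ states and $k$ actions per state has $k^n$ deterministic policies, and the planner must find an optimal one. Policy iteration (PI) (Howard 1960) does so by repeatedly switching some states to actions that look better under the current policy. Switching one state at a time amounts to running the Simplex method on an associated linear program.

Variants of PI differ in the switches they select, but each generates a *locally-improving* sequence of policies. Let $h(M)$ be the number of policies in the longest such sequence for $M$. If $h(M)$ is small, then every variant is fast on $M$ from every initial policy.

Agarwal, Wajid, and Kalyanakrishnan (2025) study $f(n,k)$, the maximum of $h(M)$ over all $n$-state, $k$-action MDPs. They prove that $f(n,k)=\Omega(\lfloor k/2\rfloor^n)$ and $f(2,k)=k^2$. A useful guarantee for the whole PI family must therefore depend on more than $n$ and $k$. One might hope for a condition number, or a structural parameter, that recognises the MDPs of small height. We show that no efficiently computable quantity does so, unless P = PSPACE.

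- We begin with the extreme case of an MDP on which all policies can be visited. Recognising such MDPs is coNP-complete. The proof introduces the tools used later.
- Our main result is that it is PSPACE-hard to tell whether $h(M)\le2^{n^\varepsilon}$ or $h(M)\ge k^{(1-\varepsilon)n}$. Thus the trivial bound $k^n$ is, on the exponential scale, as good an approximation as any efficiently computable upper bound. The same construction shows that it is NP-hard to separate nearly linear height from nearly exponential height.

Section 2 sets up definitions and a device for designing MDPs. Section 3 reviews related work. Section 4 treats sequences that visit every policy, Section 5 proves the main result, and Section 6 concludes.

## 2 Markov Decision Problems

An MDP has $n$ non-terminal states, each with $k$ actions, and a terminal state of value $0$. Action $a$ at state $s$ earns expected reward $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$. Future rewards are discounted by $\gamma\in(0,1)$. All data are rational and written in binary.

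A policy $\pi$ selects one action per state. Its values are the unique solution of

$$V^\pi(s)=R(s,\pi(s))+\gamma\sum_{s'}T(s,\pi(s),s')V^\pi(s').$$

We also allow $\gamma=1$ for a *proper* policy, one under which the terminal state is reachable from every state.

### 2.1 Policy Improvement

The *gain* of action $a$ at state $s$ is

$$G^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s')-V^\pi(s).$$

A policy $\pi'\ne\pi$ *locally improves* $\pi$ if $G^\pi(s,\pi'(s))>0$ wherever the two differ. A *switch* changes the action at one state, and is *improving* if its gain is positive. Write $J(\pi)=\sum_sV^\pi(s)$. The following facts are standard.

**Theorem 1.**

1. *If $G^\pi(s,\pi'(s))\ge0$ for all $s$, then $V^{\pi'}\ge V^\pi$.*
2. *If one switch leads from $\pi$ to $\pi'$, its gain has the sign of $J(\pi')-J(\pi)$. Hence the gain of the reverse switch has the opposite sign.*

Both follow from the identity $V^{\pi'}-V^\pi=\sum_{i\ge0}(\gamma P)^i g$, where $P$ is the transition matrix of $\pi'$ and $g(s)=G^\pi(s,\pi'(s))$.

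### 2.2 Locally-Improving Policy Sequences

A sequence is *locally-improving* if each policy locally improves its predecessor. The *height* $h(M)$ is the largest number of policies in such a sequence. A longest sequence necessarily ends at an optimal policy.

The next statement is a version of Proposition 2 of Agarwal, Wajid, and Kalyanakrishnan (2025) that allows ties.

**Proposition 2.** *If $\pi'$ locally improves $\pi$, then improving switches lead from $\pi$ to $\pi'$.*

*Proof.* Keep only the actions used by $\pi$ or $\pi'$. Starting from $\pi'$, make switches of negative gain until none remains, and call the result $\pi''$. Neither $\pi$ nor $\pi''$ has a negative gain, so $V^{\pi''}=V^\pi$ by Theorem 1. Then $G^\pi(s,\pi''(s))=0$ for all $s$, which forces $\pi''=\pi$. Now reverse the switches. ∎

We therefore consider only sequences of improving switches.

In the usual linear program for $M$ (Post and Ye 2015), the feasible polytope is combinatorially a product of $n$ simplices, and a cube when $k=2$. Vertices are policies, edges are switches, and the objective is $J$. So $h(M)$ counts the vertices on a longest strictly monotone path. The length of this path is called the *$c$-height* of the program.

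**Proposition 3.** *Deciding whether $h(M)\ge t$ is in PSPACE, and is in NP if $t$ is given in unary. Deciding whether $h(M)=k^n$ is in coNP.*

*Proof.* Guess the sequence one switch at a time, storing only the current policy and a count. This proves the first two claims, since NPSPACE = PSPACE (Savitch 1970).

Call distinct policies $\pi,\pi'$ an *obstruction* if $J(\pi)\le J(\pi')$ and every improving switch from $\pi$ leads to an objective above $J(\pi')$. Obstructions can be checked in polynomial time. If a sequence visits all policies, there is no obstruction. If there is no obstruction, then $J$ is injective and policies consecutive under $J$ differ by one switch. Hence $h(M)=k^n$. ∎

### 2.3 Signed Systems

Our constructions are easier to describe if states may react to *differences* of values. A *signed system* assigns to each state $s$ and action $a$ an affine *form*

$$F_{s,a}(W)=r_{s,a}+\sum_t c_{s,a,t}W_t,$$

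whose coefficients may be negative. Under a policy $\pi$, the vector $W$ solves $W_s=F_{s,\pi(s)}(W)$ for all $s$. The gain of $a$ at $s$ is $F_{s,a}(W)-W_s$. Rescaling a variable by a positive factor does not change the sign of any gain.

The states are divided into ordered *blocks*. A form may involve only variables of its own block and of earlier blocks.

**Lemma 4.** *Let $0<\mu\le1/2$. Suppose that in every form of an $n$-state signed system, the coefficients of its own block sum to at most $1-\mu$ and are each at least $-\mu/(4n)$. Then every policy determines $W$ uniquely. Moreover, for any rational $\gamma\in[1-\mu/4,1)$, one can compute in polynomial time an MDP with discount factor $\gamma$, the same states and actions, and gains of the same signs under every policy.*

*Proof.* Multiply the variables of the $i$-th block by $\Lambda^{-i}$. For a sufficiently large $\Lambda$ with polynomially many bits, all coefficients between different blocks now have magnitude at most $\mu/(4n)$.

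Fix $(s,a)$ and let $\nu=1-\sum_tc_{s,a,t}$. Then $\nu\ge\mu/2$. Define

$$R(s,a)=r_{s,a},\qquad \gamma\,T(s,a,t)=c_{s,a,t}+\frac{\nu}{2n}.$$

The numbers on the right are non-negative and sum to $1-\nu/2\le\gamma$. Send the remaining probability to the terminal state.

For any vector $V$, put $\bar V=\frac1{2n}\sum_tV(t)$ and $W_s=V(s)-\bar V$. The map $V\mapsto W$ is invertible, and

$$R(s,a)+\gamma\sum_tT(s,a,t)V(t)=F_{s,a}(W)+\bar V.$$

So the two systems of equations correspond, and their gains agree. ∎

Similar changes of variables underlie the theory of hidden Minkowski matrices, which goes back to Mangasarian (1976).

Under the lemma's conditions, a switch never affects earlier blocks. States with fewer than $k$ actions can be padded with duplicate actions, which leaves the height unchanged.

## 3 Known Results on the Height

Klee (1965) asked how long a monotone path on a polytope can be. Klee and Minty (1972) constructed cubes on which such a path visits every vertex. Pfeifle and Ziegler (2004) studied the extremal question for general polytopes, and Blanchard, De Loera, and Louveaux (2021) bounded the heights of many combinatorial polytopes.

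For MDPs, Melekopoglou and Condon (1994) showed that $f(n,2)=2^n$. For larger $k$, the bound $\Omega(k^{n/2})$ of Ashutosh et al. (2020) was raised to $\Omega(\lfloor k/2\rfloor^n)$ by Agarwal, Wajid, and Kalyanakrishnan (2025). Goenka et al. (2025) gave upper bounds for deterministic MDPs. Howard's PI can take exponentially many iterations (Fearnley 2010), and is not polynomial even on deterministic MDPs (Zhong and Ye 2026). For fixed $\gamma$ and $k$, however, it takes $O(n\log n)$ iterations (Hansen, Miltersen, and Zwick 2013).

Two lines of work on computational hardness are closest to ours.

The first concerns *shortest* monotone paths. Finding one is NP-hard (De Loera, Kafer, and Sanità 2022), even on simple polytopes (Black and Steiner 2026).

The second concerns the path taken by *one specified rule*. Disser and Skutella (2019) showed that the Simplex method can solve NP-hard problems along its way. Adler, Papadimitriou, and Rubinstein (2014) gave a pivoting rule whose path is PSPACE-hard to predict. Fearnley and Savani (2015) proved this for Dantzig's rule, using an MDP in which a clock drives a circuit.

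We borrow the idea of a clock from the last of these papers. However, a reduction that relies on one long-running clock produces long sequences whatever the answer to the encoded problem. We need to bound *all* sequences from *all* initial policies. We know of no earlier hardness result for the height.

## 4 Visiting Every Policy of a 2-action MDP

### 4.1 A Binary Counter

We first write the construction of Klee and Minty, and of Melekopoglou and Condon, as a signed system.

There are $q$ states, each forming its own block. State $i$ takes an action $\sigma_i\in\{0,1\}$. Action $0$ has form $0$ and action $1$ has form $\theta_i$. Given an input $u$, define

$$x_0=u,\qquad \theta_i=x_{i-1},\qquad x_i=\theta_i-2W_i. \tag{1}$$

Since $W_i=\sigma_i\theta_i$, we have $x_i=(-1)^{\sigma_i}\theta_i$. This is exactly the gain of switching state $i$. Writing $d_i=(-1)^{\sigma_1+\dots+\sigma_i}$, we obtain $x_i=u\,d_i$.

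Read $(d_1,\dots,d_q)$ as a binary number, with $+1$ standing for the digit $0$ and with $d_1$ most significant. Switching state $i$ negates $d_i,\dots,d_q$. For $u>0$, every improving switch increases the number, and switching the last improvable state increases it by one. So all $2^q$ policies can be visited, in exactly one order, and $d_q$ alternates along it. For $u<0$, the reversed sequence is improving.

### 4.2 coNP-Completeness

**Theorem 5.** *Deciding whether an $n$-state, 2-action MDP has height $2^n$ is coNP-complete, even for $\gamma=0.99$.*

*Proof.* Membership is given by Proposition 3. For hardness, take a graph on $\{1,\dots,p\}$ with edge set $\mathcal E$, and an integer $1\le K\le|\mathcal E|$. Deciding whether some cut has at least $K$ edges is NP-complete (Garey, Johnson, and Stockmeyer 1976).

Use the counter with $q=p+1$ and $u=1$. Put $\xi=p^{-4}$, and for $1\le j\le p$ replace $\theta_{j+1}$ by

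$$\theta_{j+1}=x_j+\xi\sum_{i<j,\ \{i,j\}\in\mathcal E}x_i .$$

The numbers $t_j=d_jx_j$ satisfy $t_1=1$ and

$$t_{j+1}=t_j+\xi\sum_{i<j,\ \{i,j\}\in\mathcal E}d_id_jt_i.$$

By induction, $|t_j-1|\le2\xi|\mathcal E|\le\xi p^2\le1/4$. So the counter's gains keep their signs. If $\kappa$ is the size of the cut defined by $d_1,\dots,d_p$, then

$$\bigl|t_{p+1}-1-\xi(|\mathcal E|-2\kappa)\bigr|\le\xi|\mathcal E|\cdot\xi p^2\le\xi/2 .$$

Add one last state, in its own block, with forms $0$ and

$$\theta^*=x_{p+1}-1-\xi(|\mathcal E|-2K+1).$$

If $d_{p+1}=-1$, then $\theta^*<0$. If $d_{p+1}=+1$, then $\theta^*>0$ exactly when $\kappa<K$.

A sequence through all policies must follow the counter's unique order and switch the last state once at each counter policy. This is possible exactly when $\theta^*$ alternates in sign along that order. That happens exactly when every cut has fewer than $K$ edges. Lemma 4 completes the reduction. ∎

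## 5 Main Result: Hardness of Approximating the Height

**Theorem 6.** *Fix $k\ge2$ and $\varepsilon\in(0,1/2)$. For $n$-state, $k$-action MDPs $M$:*

1. *It is PSPACE-hard to distinguish $h(M)\le2^{n^\varepsilon}$ from $h(M)\ge k^{(1-\varepsilon)n}$.*
2. *It is NP-hard to distinguish $h(M)\le n^{1+\varepsilon}$ from $h(M)\ge2^{n^{1-\varepsilon}}$.*

*Part 1 for $k=2$, and part 2 for every $k$, hold with $\gamma=0.99$.*

We cannot use one large counter, since it could run while the other states stand still. Instead we chain many small counters. Each can restart the next one, but every restart beyond the first few requires a fresh solution of a hard puzzle. If the puzzle is solvable, the lengths of the counters multiply. Otherwise they only add.

We describe the puzzle, then two components, and then the family of MDPs. The construction of one component is deferred to Section 5.5.

### 5.1 Placement Games

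A *placement game* has items $1,\dots,m$, one of which is the *target* $t$. A position is a vector $\sigma\in\{0,1\}^m$ recording which items are present.

Each item $v$ has a *rule* $\Phi_v$. This is an affine function of the other items' coordinates, with integer coefficients and a constant term in $\frac12+\mathbb Z$. Item $v$ may be placed when $\Phi_v(\sigma)>0$. Any item may be removed at any time.

The game is *solvable* if the target can be placed starting from the empty position.

**Lemma 7.** *Deciding solvability is PSPACE-hard. It is NP-hard even for games that are either unsolvable or solvable by placing each item at most once.*

*Proof.* In the pebble game on a directed acyclic graph, a vertex may be pebbled when all its predecessors are pebbled, and pebbles may be removed freely. Deciding whether a given vertex can be pebbled with at most $K$ pebbles present at any time is PSPACE-complete (Gilbert, Lengauer, and Tarjan 1980). Allowing pebbles to slide along edges saves exactly one pebble, so the choice of variant is immaterial (van Emde Boas and van Leeuwen 1979).

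For a graph with $p\ge K$ vertices, this is the placement game with

$$\Phi_v(\sigma)=K-\tfrac12-\sum_{i\ne v}\sigma_i-p\sum_{i\to v}(1-\sigma_i).$$

For the second claim, take a CNF formula. Use one item per literal, one per clause, and a target, with these rules:

- A literal may be placed when its negation and all clause items are absent.
- A clause may be placed when one of its literals is present.
- The target may be placed when all clause items are present.

Each rule is a linear threshold condition. A satisfying assignment gives a solution that places each item at most once. Conversely, consider the last placement of a literal before the target is placed. The literals present just after it are consistent, and no clause item is present. Every clause item is placed later, so these literals satisfy every clause. ∎

From now on, we add to the game a *marker* item $*$ with rule $\Phi_*=\frac12-\sum_{i\ne*}\sigma_i$. No other rule involves the marker, so solvability is unchanged. The number $m$ includes the marker.

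Let $D\ge1$ be an integer bounding, for every rule, the sum of the magnitudes of its coefficients and its constant term. Put

$$B=200D,\qquad E=2D+Bm,\qquad \eta=\frac1{4E}\le\frac1{800m}.$$

### 5.2 Latches and Clocks

An *input* to a component is an affine function of the variables in earlier blocks.

**Latches.** A latch with input $\psi$ and parameter $\delta\in(0,1/8]$ is a block of two states $\alpha$ and $\beta$. Each has the actions *hold* and *copy*.

- At $\alpha$, hold has form $0$ and copy has form $W_\beta$.
- At $\beta$, hold has form $1$ and copy has form $(1-\delta)W_\alpha+\delta\psi$.

The *output* is $\omega=W_\beta-W_\alpha$. Table 1 lists the four policies of the latch in cyclic order.

| Position | $\alpha$ | $\beta$ | $(W_\alpha,W_\beta)$ | $\omega$ | Gain of moving to next row |
|---|---|---|---|---|---|
| idle | copy | hold | $(1,1)$ | $0$ | $\delta(\psi-1)$ |
| armed | copy | copy | $(\psi,\psi)$ | $0$ | $-\psi$ |
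| ready | hold | copy | $(0,\delta\psi)$ | $\delta\psi$ | $1-\delta\psi$ |
| on | hold | hold | $(0,1)$ | $1$ | $1$ |

*Table 1: Positions of a latch. The row after "on" is "idle".*

We will always have $\delta\psi<1$. The table then gives two properties.

- **(L1)** An improving switch can enter "on" only from "ready", and can leave it only for "idle". So between two separate visits to "on", there is a moment with $\psi>1$ and a later moment with $\psi<0$.
- **(L2)** While the signs of $\psi$ and $\psi-1$ stay fixed, the latch makes at most three switches. Indeed, its four positions then carry a fixed acyclic orientation.

The latch thus behaves like a Schmitt trigger in electronics: it fires again only after a full swing of its input.

After $W_\beta$ is divided by $1-\delta/2$, both coefficients within the block lie in $[0,1-\delta/2]$. So the latch meets the conditions of Lemma 4 for any $\mu\le\delta/2$.

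**Clocks.** Let $U=\{1\}\cup[-\frac12,-\frac18]$. Call a number *high* if it is within $\eta$ of $1$, *low* if it is within $\eta$ of $-1$, and *middle* if it lies in $[-\frac12,\frac12]$.

A *clock with $L$ beats* is a sequence of blocks with an input $u$ and an affine output $\varphi$ that satisfies the following for $u\in U$.

- **(C1)** Under every policy, $\varphi$ is high, low or middle. Which case holds, and the signs of all gains in the clock, depend only on the clock's policy and the sign of $u$.
- **(C2)** For $u=1$, improving switches lead from an *initial* policy to a *final* policy. On the way they pass, in order, $2L$ policies at which $\varphi$ is alternately high and low. For $u<0$, improving switches lead from the final policy back to the initial one.

The counter (1), with $\varphi=x_q=\pm u$, is a clock with $2^{q-1}$ beats. We call it the *binary clock*. For larger $k$ we use the following.

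**Lemma 8.** *Fix $k\ge2$. Given $b\ge2$ and $\eta$, one can construct a clock with $b^2+4b+5$ states, at most $k$ actions per state, and $k^{b^2}-1$ beats. Its coefficients within blocks are non-negative and sum to at most $1-\mu$ in each form, for some $\mu>0$. The clock and $\mu$ are computable in time polynomial in $b$ and the bit length of $\eta$.*

### 5.3 Family of MDPs

Fix a game, a clock with $q$ states, and an integer $r\ge1$. Our system consists of $r$ *stages*. A stage has an input $u$ and four parts, whose blocks are ordered as listed.

**Clock.** This is a copy of the clock, with input $u$ and output $\varphi$.

**Keys.** Each item $v$ has a latch with $\delta=1/8$, called its *key*. Its output is $\omega_v$, and its input is

$$\psi=\tfrac12+\left(\tfrac12+2\eta\right)\varphi .$$

**Board.** This is one block with a state for each item $v$. The action $\sigma_v\in\{0,1\}$ records whether $v$ is present. Write $y_v=-W_v$. Action $0$ has form $0$, and action $1$ has form

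$$\theta_v=-1+\omega_v+\rho\,\Theta_v,\qquad\text{where}\quad \Theta_v=\Phi_v(y)-B\sum_{i\ne v}\omega_i .$$

**Exit.** This is a latch with $\delta=1/8$. Its output is $\omega'$, and its input is

$$\psi'=\tfrac12+\tfrac23(p_t-p_*),\qquad\text{where}\quad p_v=y_v+\tfrac12\omega_v .$$

The first stage has the constant input $1$. Every other stage has input $(4\omega'-1)/3$, where $\omega'$ is the exit output of the preceding stage.

The total number of states is $n=r(q+3m+2)$. Take $\mu=1/16$ for the binary clock. For the clock of Lemma 8, take the smaller of $1/16$ and the value given there. Set

$$\rho=\min\{\eta/E,\ \mu/(4nD)\}.$$

Lemma 4 now yields an MDP $M$ in polynomial time. With the binary clock we may take $\gamma=0.99$, since $1-\mu/4=63/64$.

The next lemma describes a stage under an arbitrary policy. Call a key *quiet* if $|\omega_v|\le\eta$, and *loud* if $\omega_v\in[\frac1{40},\frac17]$.

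**Lemma 9.** *The following hold in every stage, under every policy.*

1. *The input lies in $U$. After the first stage, it equals $1$ exactly when the preceding exit is on.*
2. *Each key is on, quiet or loud. Which case holds depends only on its position, the clock's policy and the sign of $u$.*
3. *If key $v$ is on, all other keys are quiet, and $\Phi_v(\sigma)>0$, then $\theta_v>0$. Otherwise $\theta_v<0$.*
4. *Suppose neither key $t$ nor key $*$ is on. Then $\psi'>1$ if $(\sigma_t,\sigma_*)=(1,0)$, and $\psi'<0$ if $(\sigma_t,\sigma_*)=(0,1)$. In all other situations, $0<\psi'<1$.*

*Proof.* We use induction over the stages. Part 1 holds for the first stage. Assume it holds for the current one.

*Part 2.* By (C1), there are three possibilities:

- $\varphi$ is high, and $\psi\in(1,1+3\eta]$;
- $\varphi$ is middle, and $\psi\in[\frac15,\frac45]$;
- $\varphi$ is low, and $\psi\in[-3\eta,0)$.

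An idle or armed key outputs $0$, so it is quiet. A ready key outputs $\psi/8$. It is therefore quiet if $\varphi$ is low, and loud otherwise.

*Part 3.* We have $y_v=\sigma_v(1-\omega_v-\rho\Theta_v)$. Let $Y=\max_v|y_v|$. If $Y>2$, then $|\Theta_v|\le DY+Bm\le EY/2$. This gives $Y\le1+\eta+\eta Y/2$, a contradiction. Hence $Y\le2$ and $|\Theta_v|\le E$, and so

$$|y_v-\sigma_v(1-\omega_v)|\le\eta. \tag{2}$$

**Case 1.** Key $v$ is not on. Then $\theta_v\le-1+\frac17+\eta<0$.

**Case 2.** Key $v$ is on, and some other key is not quiet. Then $\sum_{i\ne v}\omega_i\ge\frac1{40}-m\eta\ge\frac1{80}$. Hence $\Theta_v\le2D-B/80<0$, and $\theta_v=\rho\Theta_v<0$.

**Case 3.** Key $v$ is on, and all other keys are quiet. By (2), $|y_i-\sigma_i|\le2\eta$ for $i\ne v$. Hence

$$|\Theta_v-\Phi_v(\sigma)|\le2D\eta+Bm\eta=\tfrac14 .$$

Since $|\Phi_v(\sigma)|\ge\frac12$, the quantity $\theta_v=\rho\Theta_v$ has the sign of $\Phi_v(\sigma)$.

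*Part 4.* By (2), we always have $p_v\in[-2\eta,1+2\eta]$. If key $v$ is on, then $|p_v-\frac12|\le\eta$. Otherwise $|p_v-\sigma_v|\le\frac1{14}+\eta$.

If neither key is on and $(\sigma_t,\sigma_*)=(1,0)$, then $p_t-p_*\ge\frac67-2\eta>\frac34$, and so $\psi'>1$. In every other situation, $p_t\le\frac12+\eta$ or $p_*\ge\frac12-\eta$. Then $p_t-p_*\le\frac12+3\eta<\frac34$, and so $\psi'<1$. The comparison of $\psi'$ with $0$ is symmetric.

*Part 1 for the next stage.* The bounds on $p_v$ give $\psi'\in[-\frac15,\frac65]$. If the exit is on, the next input is $1$. Otherwise $\omega'\in[-\frac1{40},\frac3{20}]$, and the next input lies in $[-\frac{11}{30},-\frac2{15}]\subset U$. ∎

### 5.4 Proof of Theorem 6

The gain of placing item $v$ is $\theta_v$, and the gain of removing it is $-\theta_v$. By Lemma 9, *every improving switch on a board is a legal move of the game*.

**Lemma 10.** *If the game is unsolvable and the clock has $Q$ policies, then $h(M)\le160\,r\,m^2Q$.*

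*Proof.* Consider any sequence of improving switches, starting from any policy.

We first show that each exit is on during at most two separate intervals. Suppose there were three. By (L1), there would be three moments at which, in order, $\psi'>1$, $\psi'<0$ and $\psi'>1$.

By Lemma 9(4), the marker is absent at the first moment and present at the second. So it is placed in between, at a time when the board is otherwise empty. The target is present at the third moment. The intervening moves on the other items therefore solve the game, which is a contradiction.

It follows that, for each stage, the sequence splits into at most five periods in which the sign of its input is constant. Fix one such period. We count the stage's switches in four nested steps.

1. The clock cannot repeat a policy. By (C1), its switches would also be improving if all other states were frozen at the start of the period. So the clock makes at most $Q-1$ switches.
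2. Between clock switches, the signs of $\psi$ and $\psi-1$ are fixed. By (L2), the keys make at most $3m$ switches in total.
3. Between switches of the clock or keys, each key remains on, quiet or loud. So at most one item $v$ can be placed. The other items can only be removed, which takes at most $m-1$ switches. The sign of $\theta_v$ changes only at these removals, so $v$ is switched at most $m$ times. The board thus makes at most $2m-1$ switches.
4. Between switches of the clock, keys or board, the signs of $\psi'$ and $\psi'-1$ are fixed, by Lemma 9(4). The exit makes at most three switches.

Hence the stage makes fewer than $Q\cdot(3m+1)\cdot2m\cdot4\le32m^2Q$ switches per period. Summing over periods and stages proves the bound. ∎

**Lemma 11.** *If the game is solvable with $\ell$ placements and the clock has $L$ beats, then $h(M)\ge\lfloor L/(\ell+1)\rfloor^r$.*

*Proof.* Say that a stage is *at rest* if its clock is at the initial policy, its board is empty, and its keys and exit are idle. Start with all stages at rest.

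Consider a stage with input $1$ and idle keys. Any removal is improving, by Lemma 9(3). A legal placement of $v$ can be made using one beat, as follows.

1. Advance the clock to its next designated high policy, and move key $v$ to "armed".
2. Advance to the following designated low policy, and move the key to "ready" and then to "on".
3. Place $v$, and move the key to "idle".

These switches are improving by Table 1 and Lemma 9.

We define a *run* of stage $j$ recursively. It starts when stage $j$ has input $1$ and stages $j,\dots,r$ are at rest. It consists of $\lfloor L/(\ell+1)\rfloor$ rounds, after which the clock is advanced to its final policy. Each round proceeds as follows.

1. Play the solution until the target is present. Now $\psi'>1$, so move the exit to "armed".
2. Clear the board and place the marker. Now $\psi'<0$, so move the exit to "ready". Remove the marker.
3. Move the exit to "on". If $j<r$, perform a run of stage $j+1$.
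4. Move the exit to "idle". If $j<r$, the input of stage $j+1$ is now negative, so return its clock to the initial policy.

A round uses $\ell+1$ beats. It leaves the board empty, the keys and exit idle, and all later stages at rest. Since later stages do not affect earlier ones, the rounds can be concatenated.

A run of the first stage contains $\lfloor L/(\ell+1)\rfloor^r$ rounds of the last stage. ∎

It remains to choose parameters. By adding items that can never be placed, we may assume that $m$ exceeds any constant depending on $k$ and $\varepsilon$.

**Part 1.** Take an arbitrary placement game. A shortest solution repeats no position, so $\ell+1\le2^m$ when the game is solvable. Set

$$q=m^2+4m+5,\qquad r=m^{\lceil3/\varepsilon\rceil}.$$

Then $n=r(m^2+7m+7)$ and $n^\varepsilon\ge m^3$.

For $k=2$, use the binary clock with $q$ states. For $k\ge3$, use Lemma 8 with $b=m$. In either case, $L\ge k^{m^2}-1$ and $Q\le k^q$.

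If the game is unsolvable, Lemma 10 gives

$$h(M)\le2^{O(m^2)}\le2^{n^\varepsilon}.$$

If it is solvable, Lemma 11 gives

$$h(M)\ge k^{(m^2-m-1)r}\ge k^{(1-8/m)n}\ge k^{(1-\varepsilon)n}.$$

**Part 2.** Take a game from the second part of Lemma 7, so that $\ell+1\le m$ when it is solvable. Use the binary clock with $2m\le2^{q-1}<4m$, and set $r=m^{\lceil4/\varepsilon\rceil}$. Then $r\le n\le5mr$ and $n^\varepsilon\ge m^4$.

If the game is unsolvable, then $h(M)\le1280\,m^3r\le n^{1+\varepsilon}$. If it is solvable, then $h(M)\ge2^r\ge2^{n^{1-\varepsilon}}$.

Both reductions take polynomial time. This proves Theorem 6, given Lemma 8. ∎

### 5.5 Proof of Lemma 8

A counter needs help to reset its digits. Ashutosh et al. (2020) spend half of their states on such help, and Agarwal, Wajid, and Kalyanakrishnan (2025) spend half of their actions. We instead let $b$ registers share one helper register. Small rewards are amplified by nearly closed cycles, a device familiar from Friedmann (2009) and Fearnley (2010).

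We first build an MDP with $\gamma=1$. Set

$$N=k^b,\qquad C=5k^2,\qquad K=4C,\qquad K_j=KN^{j-1}.$$

**Digits.** A *digit* with hub $H$, valve $O$ and price $\lambda$ is a state with actions $a\in\{0,\dots,k-1\}$. Action $a$ earns $\lambda a$. It leads to $H$ with probability $a/k$, and to $O$ otherwise. The gain of changing $a$ to $a'$ is

$$(a'-a)\left(\lambda-\frac{V(O)-V(H)}k\right). \tag{3}$$

If $V(O)=V(H)$, the digit has value $V(H)+\lambda a$ and can be raised. If $V(O)-V(H)>k\lambda$, it can be lowered.

**Registers.** A *register* consists of $b$ digits, whose actions $a_0,\dots,a_{b-1}$ store the number $\sum_ia_ik^i$.

For $1\le j\le b$, register $j$ has hub $H_j$, valve $O_j$ and price $1$, and stores $z_j$. The *helper* register has hub $g$, valve $O_0$ and price $4k$, and stores $z_0$. One further digit $w$ has the same hub, valve and price as the helper.

**Control states.** The remaining states have two actions each, given in Table 2. Here $1\le j\le b$, the state $H_{b+1}$ is terminal, and $X_0$ denotes $H_1$. Weights are normalised to probabilities, and unlisted rewards are zero.

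| State | Default action | Other action |
|---|---|---|
| $H_j$ | *count*: to digit $i$ of register $j$ with weight $K_jk^i$, and to $H_{j+1}$ with weight $1$ | *park*: to $w$ |
| $O_j$ | *home*: to $H_j$ | *away*: to $g$, reward $2k$ |
| $O_0$ | *home*: to $g$ | *away*: to $H_1$, reward $-C$ |
| $X_j$ | *pass*: to $X_{j-1}$ | *fire*: to helper digit $i$ with weight $K_jk^i/(4k)$, and to $H_{j+1}$ with weight $1$; the latter transition earns $-3C$ |
| $g$ | *pass*: to $X_b$ | *wait*: to $H_1$, reward $-2C$ |

*Table 2: Control states. With the digits, there are $b^2+4b+3$ states.*

When the relevant valve is home, direct substitution gives the one-step values of count at $H_j$ and of fire at $X_j$. They are, respectively,

$$V(H_j)+\frac{V(H_{j+1})+K_jz_j-V(H_j)}{\Omega_j}, \tag{4}$$

$$V(g)+\frac{V(H_{j+1})+K_jz_0-3C-V(g)}{\Omega'_j}, \tag{5}$$

where $\Omega_j$ and $\Omega'_j$ are the total weights.

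Let $z=\sum_{j=1}^bz_jN^{j-1}$. Under the default actions, (4) gives $V(H_j)=V(H_{j+1})+K_jz_j$. Hence $V(g)=V(H_1)=Kz$.

**One increment.** Suppose $z<N^b-1$, and let $s\ge1$ be least with $z_s<N-1$. Start with default control actions, with $w$ at action $0$, and with $z_0=z_s+1$. Then

$$V(H_{s+1})+K_sz_0=K(z+1).$$

The following switches leave $V(H_{s+1})$ unchanged.

1. Fire $X_s$. By (5), the gain is $C/\Omega'_s$. Afterwards, $V(w)=V(g)=Kz+C$.
2. Park $H_1,\dots,H_s$, in this order. Each has value at most $Kz$ just before its switch, so each gain is positive. The value of $g$ does not depend on these hubs.
3. Raise all digits of registers $1,\dots,s$ to $k-1$. Send $O_1,\dots,O_s$ away, each with gain $2k$. By (3), these digits can now be lowered. Lower them so that registers $1,\dots,b$ together represent $z+1$.
4. Raise $w$ to action $1$. This increases the values of the parked hubs by $4k$ and leaves $V(g)$ unchanged. Send $O_1,\dots,O_s$ home, each with gain $2k$.
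5. Return $H_s,\dots,H_1$ to count, in this order. In each case the numerator in (4) is $3C-4k>0$. Afterwards, $V(H_1)=K(z+1)$.
6. Switch $g$ to wait, with gain $C$. By (5), we now have $V(X_s)<V(g)<V(H_1)$. So return $X_s$ to pass.
7. Raise all helper digits to $k-1$, and send $O_0$ away, with gain $C$. Since $C>4k^2$, the helper digits and $w$ can now be lowered. Set $w$ to action $0$, and set $z_0$ as required for the next increment, if there is one.
8. Return $g$ to pass, with gain $2C$. Send $O_0$ home, with gain $C$.

Every policy visited is proper. While $g$ passes to a firing $X_s$, it can reach $H_{s+1}$, and all hubs from there upwards count. The lower hubs then reach either $g$ or $H_{s+1}$. At all other times, every hub counts and $g$ reaches $H_1$. Every remaining state reaches $g$, a hub or the terminal state.

Starting from $z=0$, we obtain $k^{b^2}-1$ consecutive increments. In each one, the quantity

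$$\Delta=V(g)-V(H_1)$$

is positive after step 1 and negative after step 5.

**Discounting.** All data have $\mathrm{poly}(b)$ bits. By Cramer's rule, each gain, and also $\Delta$, is a polynomial in $\gamma$ divided by $\det(I-\gamma P)$. The degree of this polynomial and the bit lengths of its coefficients are $\mathrm{poly}(b)$. For a proper policy, the determinant is positive on $[0,1]$.

Such a polynomial, if non-zero at $1$, keeps its sign on $[1-2^{-\mathrm{poly}(b)},1]$. So we can fix $\gamma_0=1-2^{-\mathrm{poly}(b)}$ at which all the switches above remain improving and the two stated signs of $\Delta$ persist.

Applying Cramer's rule at $\gamma_0$ gives an integer $\Gamma=2^{\mathrm{poly}(b)}$ with the following property. Under *every* policy, either $\Delta=0$ or $1/\Gamma\le|\Delta|\le\Gamma$.

**The clock.** Turn this MDP into one block, with forms

$$u\,R(s,a)+\gamma_0\sum_{s'}T(s,a,s')W_{s'}.$$

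Its values and gains are those of the MDP multiplied by $u$.

Append a latch with input $\psi=9\Gamma(W_g-W_{H_1})$ and parameter $\delta=\eta/(18\Gamma^2)$. The output of the clock is $\varphi=2\omega-1$. We take $\mu=\min\{1-\gamma_0,\ \delta/2\}$.

For $u\in U$, either $\psi=0$ or $1<|\psi|\le9\Gamma^2$. So the signs of $\psi$ and $\psi-1$, and hence of all gains, depend only on the policy and the sign of $u$. The output $\varphi$ is high when the latch is on, and low otherwise. This proves (C1).

For $u=1$, start with the latch idle and perform all the increments. In each increment, arm the latch after step 1. After step 5, move it through "ready" and "on" back to "idle". Each increment thus supplies one beat.

For $u<0$, leave the latch idle and reverse the increments. The reversed switches are improving by Theorem 1. This proves (C2), and completes the proof of the lemma. ∎

## 6 Summary and Outlook

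We have shown that computing the height of an MDP is PSPACE-complete, and that approximating it within a factor of $k^{(1-\varepsilon)n}$ is PSPACE-hard. The first argument in Proposition 3 applies to any rational polytope given by inequalities, since vertices have polynomial size and adjacency can be tested in polynomial time. Taking $k=2$ in Theorem 6 therefore gives the following.

**Corollary 12.** *Given a linear program with a bounded feasible region and an integer $t$, it is PSPACE-complete to decide whether some strictly monotone edge path has at least $t$ vertices. On combinatorial $n$-cubes, it is PSPACE-hard to approximate the largest such number within a factor of $2^{(1-\varepsilon)n}$, for every fixed $\varepsilon\in(0,1)$.*

The result also limits proofs about individual MDPs. Unless NP = PSPACE, no sound and efficiently checkable proof system has polynomial-size proofs of "$h(M)<k^{(1-\varepsilon)n}$" for all MDPs with $h(M)\le2^{n^\varepsilon}$. For $k=2$ this holds at $\gamma=0.99$, where Howard's PI needs only $O(n\log n)$ iterations.

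Proposition 3 shows that the gap cannot be widened to the ends of the range. Unless NP = PSPACE, the smaller bound in Theorem 6(1) cannot be replaced by a polynomial, and the larger one cannot be replaced by $k^n$.

We have not settled whether $f(n,k)=k^n$ for all $n$ and $k$, the question posed by Agarwal, Wajid, and Kalyanakrishnan (2025). Our reductions use stochastic transitions and cycles, so they leave open the approximability of the height for deterministic or acyclic MDPs. Finally, for $k\ge3$, Theorem 6(1) uses a discount factor very close to $1$. We do not know whether the same gap holds for a fixed discount factor.

## Ethical/Societal Impact

This work is theoretical, and we foresee no direct societal consequences.
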